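# Compressive Sampling at the Minimal Rate with Off-the-Grid Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random deviations from an equispaced grid suppress aliasing. López and Yılmaz showed that $\mathcal O(s\log^4N)$ such samples recover a signal with $s$ active frequencies out of $N$. We determine how many samples $m$ are really needed when the undersampling factor $N/m$ is bounded.

For jitter with a bounded density, however narrow, $(2+\varepsilon)s$ samples stably determine all $s$-sparse signals at once, and $(1+\varepsilon)s$ samples determine any fixed one. The support is unknown and arbitrary, and neither constant can be lowered. The relative $L^1$ error is controlled by the signal-to-noise ratio alone, independently of the dimension. In the uniform norm, noise is amplified by at most $\exp(C\log^2m)$, or by $\exp(C\log^{3/2}m)$ for bounded jitter.

These results hold in every orthonormal basis, with $s$ replaced by a local count of the active basis functions. In that generality the exponent $3/2$ is optimal. They fail for jitter confined to the Nyquist grid. Our decoder searches over supports, so the guarantees are information-theoretic.

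## 1 Introduction

Equispaced sampling requires a rate proportional to the highest frequency of a signal, even when few frequencies are present. Landau's necessary condition [5] asks only for a rate proportional to the amount of occupied spectrum, and twice that rate is necessary when the occupied part is unknown [15]. Random sampling locations have long been used to narrow this gap, in spectral estimation [2], computer graphics [3] and seismic acquisition [4].

López and Yılmaz [1] gave this practice a quantitative basis. They sample at
$$\tilde t_k=\frac{k-1}{m}-\frac12+\Delta_k,\qquad k=1,\dots,m,$$
with known i.i.d. deviations $\Delta_k$. Under a condition on the characteristic function of the deviations, they recover a signal that is $s$-sparse in an orthonormal basis from $m\gtrsim\gamma^2s\log^4N$ samples, where $\gamma$ is an incoherence parameter. Their experiments succeed with far fewer samples, and with deviations that violate the condition. This leaves open how much undersampling jitter really permits.

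We show that it permits essentially as much as dimension counting does. Fix the undersampling factor $N/m$. With high probability, **every** trigonometric polynomial $h$ in the band that has at most $(1-\varepsilon)m$ frequencies satisfies
$$\|h\|_1\le e^{-\lambda}\|h\|_2+e^{C\lambda^{\beta}}\Big(\frac1m\sum_{k=1}^m|h(\tilde t_k)|^2\Big)^{1/2}\qquad\text{for all }\lambda\ge1 .$$
Here $\beta=3/2$ for bounded jitter, $\beta=2$ in general, and $C$ does not depend on $m$. Stable recovery at the minimal rates follows. No such inequality holds for random samples on the Nyquist grid, so the proof must use that the samples are off the grid.

Section 2 sets out the models. Section 3 states the sampling inequality and the recovery guarantees, and Section 4 gives their limits. Section 5 discusses earlier work and the hypotheses, and Section 6 concludes. All proofs are in Section 7.

### 1.1 Notation

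We identify $\Omega=[-\frac12,\frac12)$ with the torus, and write $\mathbf e(x)=e^{2\pi ix}$ and $[n]=\{1,\dots,n\}$. For odd $N$, $\mathcal T_N$ is the span of $\mathbf e(\ell x)$ over $|\ell|\le\frac{N-1}2$. For a function $h$, $\|h\|_p$ is the $L^p(\Omega)$ norm and
$$\|h\|_{\tilde\tau}=\Big(\frac1m\sum_{k=1}^m|h(\tilde t_k)|^2\Big)^{1/2}.$$
For vectors, $\|\cdot\|_2$ is the Euclidean norm. Unless stated otherwise, the positive constants $C,c$ depend only on the parameters $\varepsilon,L,\kappa$ below. Their values may change from line to line.

## 2 Assumptions and Methodology

### 2.1 Signal Model

Let $\Psi=(\psi_1,\dots,\psi_N)$ be a deterministic orthonormal basis of $\mathcal T_N$. For $S\subset[N]$ define
$$\operatorname{rate}(S)=\sup_{x\in\Omega}\sum_{j\in S}|\psi_j(x)|^2,\qquad \Sigma_s=\bigcup_{\operatorname{rate}(S)\le s}\operatorname{span}\{\psi_j:j\in S\}.$$
In the Fourier basis, $\operatorname{rate}(S)=|S|$, so $\Sigma_s$ is the set of $s$-sparse polynomials. In every basis, $\Sigma_s-\Sigma_s\subset\Sigma_{2s}$.

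### 2.2 Deviation Model

The deviations are i.i.d., and the points $\tilde t_k$ are taken modulo one. We assume that

> $m\Delta_1 \bmod 1$ has a density bounded by $\kappa$.

We call the jitter *bounded* if also $|m\Delta_1|\le\kappa$ almost surely. Set $\beta=3/2$ for bounded jitter and $\beta=2$ otherwise.

### 2.3 Decoder

We observe $b_k=f(\tilde t_k)+d_k$, where $d$ is arbitrary noise. Given a tolerance $\eta$, call $g\in\Sigma_s$ *consistent* if $\frac1m\sum_k|g(\tilde t_k)-b_k|^2\le\eta^2$. Our estimate is
$$f^\sharp\in\operatorname{argmin}\{\|g\|_2:\ g\in\Sigma_s\text{ is consistent}\}.\tag{1}$$

An approximation $f_0\in\Sigma_s$ of $f$ is consistent whenever $\eta\ge\|d\|_2/\sqrt m+\|f-f_0\|_\infty$. For example, let $f=\sum_\ell c_\ell\mathbf e(\ell x)$ belong to the Wiener algebra, as in [1], and let $f_0$ retain its $s$ largest coefficients in the band. Then $\|f-f_0\|_\infty$ is at most the sum of the remaining $|c_\ell|$.

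## 3 Anti-aliasing at the Minimal Rate

**Theorem 1.** *Fix $0<\varepsilon<1$ and $L,\kappa\ge1$. Let $m\ge C$ and $N\le Lm$, and let the deviations satisfy the model of Section 2.2. Fix any orthonormal basis $\Psi$ and any $h_0\in\mathcal T_N$. With probability at least $1-1/m$, every $h\in h_0+\Sigma_{(1-\varepsilon)m}$ satisfies*
$$\|h\|_1\le e^{-\lambda}\|h\|_2+e^{C\lambda^\beta}\|h\|_{\tilde\tau}\qquad\text{for all }\lambda\ge1,\tag{2}$$
*and*
$$\|h\|_\infty\le \exp(C\log^\beta m)\,\|h\|_{\tilde\tau}.\tag{3}$$

Take the Fourier basis and $h_0=0$. Then (3) says that all submatrices of $m^{-1/2}\big(\mathbf e(\ell\tilde t_k)\big)_{k,\ell}$ formed from at most $(1-\varepsilon)m$ columns have smallest singular value at least $\exp(-C\log^\beta m)$.

**Corollary 1.** *Under the same assumptions, suppose that either*

*(a) $m\ge(2+\varepsilon)s$, and $f_0$ ranges over all of $\Sigma_s$; or*

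*(b) $m\ge(1+\varepsilon)s$, and $f_0\in\Sigma_s$ is fixed in advance.*

*With probability at least $1-1/m$, the following holds for all such $f_0$, all data $b$ and all $0<\eta\le\|f_0\|_2$ for which $f_0$ is consistent. Every solution of (1) satisfies*
$$\|f^\sharp-f_0\|_1\le C\|f_0\|_2\exp\Big(-c\log^{1/\beta}\frac{\|f_0\|_2}{\eta}\Big),\tag{4}$$
$$\|f^\sharp-f_0\|_2^2\le2\|f_0\|_\infty\|f^\sharp-f_0\|_1,\tag{5}$$
$$\|f^\sharp-f_0\|_\infty\le \exp(C\log^\beta m)\,\eta.\tag{6}$$
*If $f_0$ is consistent with $\eta=0$, then $f^\sharp=f_0$.*

By (4), a prescribed relative accuracy requires a signal-to-noise ratio that does not grow with the size of the problem. By (5), the same holds in $L^2$ for signals with bounded crest factor $\|f_0\|_\infty/\|f_0\|_2$. By (6), $\mathcal O(\log^\beta m)$ bits per sample give uniform accuracy for all signals.

Both rates are optimal in the Fourier basis. If $m<2s\le N$, some nonzero $2s$-sparse polynomial vanishes at every sample, so two $s$-sparse signals produce the same data. If $m<s$, the samples fail to determine a signal even when its $s$ frequencies are known.

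## 4 Limits of Noise Attenuation

The constant in (2) is independent of the dimension, while the factor in (3) is not. Some growth is unavoidable, even for the $L^2$ norm.

**Theorem 2.** *Let $m\Delta_1$ be uniform on $[-\rho,\rho]$.*

*(a) Let $\rho=\frac12$ and $N\ge2m$. With probability tending to one as $m\to\infty$, some nonzero $h\in\mathcal T_N$ with at most $m/3$ frequencies satisfies*
$$\|h\|_{\tilde\tau}\le \exp\big(-c\sqrt{\log m}\,\big)\|h\|_2,$$
*where $c>0$ is absolute.*

*(b) For every $0<\beta'<3/2$ there is $\rho>0$ with the following property. For $m$ a power of two and $N=6m+1$, there is a deterministic orthonormal basis $\Psi$ such that, with probability tending to one, some nonzero $h\in\Sigma_{7m/8}$ satisfies*
$$\|h\|_{\tilde\tau}\le\exp\big(-\log^{\beta'}m\big)\|h\|_2 .$$

Thus the exponent $3/2$ in Theorem 1 cannot be replaced by any smaller number. For the Fourier basis alone, the best exponent in (3) under bounded jitter lies between $1/2$ and $3/2$.

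## 5 Discussion

### 5.1 Related Work

Guarantees for arbitrary sparse signals from random point samples go back to Candès, Romberg and Tao [6] and to Rauhut [7]. The uniform guarantees rest on the restricted isometry property. Haviv and Regev [8] obtained it from $\mathcal O(s\log^2s\log N)$ random Fourier rows. Burstein, Iosevich and Krause [9] recently reduced this to $\mathcal O(s\log(2s)\log(2eN/s))$. These bounds exceed $s$ by an unbounded factor even when $N/m$ is fixed. In return they provide convex decoders and constant $L^2$ stability, and they allow $N\gg m$.

For fixed $N/m$, Chen, Zhang, Ji, Dong and Liu [10, 11] prove that basis pursuit reaches linear sparsity when the support is random. With random phases as well, it follows the Gaussian phase transition. Wu and Verdú [12] and Donoho, Javanmard and Montanari [13] reach the rate $(1+\varepsilon)s$ for random signals and Gaussian measurements. Corollary 1 reaches the minimal rates with point samples and with no randomness in the signal.

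Noiseless uniqueness at these rates is classical, through Prony's method and spectrum-blind sampling [14, 15]. The difficulty is stability, since Fourier submatrices can be exponentially ill-conditioned [16]. The universal sampling sets of Olevskii and Ulanovskii [17] and of Matei and Meyer [18] work at every rate above Landau's, with constants that depend on the spectrum. Bertolini, Florit-Simon, Liehr and Taylor [19] prove a qualitative result for measurable spectra. We know of no earlier estimate of the form (2) or (3) that holds uniformly over supports near the minimal rate.

Our proof borrows several ideas. Bounding a local dimension by a trace is Landau's argument [5]. Lemma 2 uses length-squared sampling [20] and an auxiliary randomization in the manner of Vapnik and Chervonenkis [21]. Lemma 1 is a metric relative of the rank argument of Rónyai, Babai and Ganapathy [22]. Lemma 3 uses harmonic majorization, as does the Logvinenko–Sereda theorem [23].

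### 5.2 Deviation Model

Uniform deviations on $[-\rho/m,\rho/m]$ are bounded jitter for every fixed $\rho>0$. This includes the small values of $\rho$ that are tested numerically in [1] but excluded by the theory there. Normal, Laplace and exponential deviations whose scale is at least a constant multiple of $1/m$ satisfy the general model. So do i.i.d. uniform points on $\Omega$, with $\kappa=1$.

The density assumption cannot simply be dropped, as the Dirac comb argument of [6] shows. Let $N=Lm$ with $L\ge3$ an integer, and let $m\Delta_1$ be uniform on $\{0,\frac1L,\dots,\frac{L-1}L\}$. The samples then lie on the Nyquist grid. If $K$ divides $m$, a coset of $K$ equispaced grid points contains no sample with probability $(1-1/L)^K$. These events are independent for $m/K$ suitably chosen cosets. Hence, for $K\le c\log m$, some coset is missed with high probability. The polynomial that interpolates its indicator has only $Lm/K$ frequencies and vanishes at every sample.

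### 5.3 Signal Model

The DFT-incoherence $\gamma$ of [1] is the largest $\ell^1$ norm of the Fourier coefficients of a basis function. Therefore $\operatorname{rate}(S)\le\gamma^2|S|$, and $(2+\varepsilon)\gamma^2s$ samples suffice for all signals with $s$ nonzero coefficients. For bases localized in time, $\operatorname{rate}(S)$ can be much smaller than $\gamma^2|S|$, because it adds up the active functions at one instant only.

## 6 Conclusions

At any fixed undersampling factor, continuous jitter makes sparse signals stably identifiable at the rates dictated by dimension counting. Three questions remain open. Can an efficient decoder attain these rates? What is the best exponent in (3) for the Fourier basis? How must the constants grow with $N/m$?

## 7 Proofs

The idea is as follows. Suppose that a sparse $h$ is much larger on a set $B$ than it is outside $B$ or at the samples. Then $h|_B$ is close to one of a few subspaces, each of dimension smaller than the number of samples in $B$. Yet $h$ must have a root very near most of those samples. We show that this is too unlikely to happen for any $B$. So the local amplitudes of $h$, in decreasing order, cannot drop quickly until they reach the level of the samples.

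### 7.1 Setup

Rescale by $y=m(x+\frac12)\in\mathbb T_m:=\mathbb R/m\mathbb Z$. The samples become $y_k=k-1+m\Delta_k$. A *cell* is an interval $[j,j+1)$ with $j$ an integer. We write $|B|$ for Lebesgue measure on $\mathbb T_m$, $\|\cdot\|_B$ for the $L^2(B)$ norm, and $\|\cdot\|$ for the $L^2(\mathbb T_m)$ norm.

The functions $\phi_j=\psi_j/\sqrt m$ are orthonormal on $\mathbb T_m$, and
$$\sum_{j\in[N]}|\phi_j|^2=\frac Nm\le L,\qquad \sum_{j\in S}|\phi_j|^2\le1-\varepsilon\quad\text{if }\operatorname{rate}(S)\le(1-\varepsilon)m.\tag{7}$$
The expected number of samples in each cell is exactly one. For an interval $I$ inside a cell, the deviation model gives
$$\sum_k\mathbb P(y_k\in I)\le\kappa|I|.\tag{8}$$

Fix $\omega>0$ so small that $10(\kappa+1)\omega\le\varepsilon/8$ and $5\omega\log\frac{e}{5\omega}\le\varepsilon^2/256$. Set
$$\theta=\varepsilon/8,\qquad c_1=\varepsilon^2/256,\qquad A=4\pi L+60\pi L/\omega .$$
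Let $w$ be an integer with $w_0\le w\le\log^2m$, where $w_0$ is sufficiently large in terms of $\varepsilon,L,\kappa$. Put
$$r=w^4,\qquad\delta=2^{-w},\qquad W=w^{1/(\beta-1)}.$$
Thus $W=w^2$ for bounded jitter and $W=w$ otherwise. Partition $\mathbb T_m$ into $M=\lfloor m/w\rfloor$ *blocks*, each consisting of between $w$ and $2w$ consecutive cells.

### 7.2 Roots of a Linear Family of Polynomials

**Lemma 1.** *Let $1\le\nu\le q$ and $0<u\le\frac18$. Let $p_1,\dots,p_q$ be linear maps from $\mathbb C^\nu$ to the polynomials of degree at most $r$. Let $Y$ be the set of $y\in[0,1)^q$ for which there is $v\in\mathbb C^\nu$ such that, for every $i$, the polynomial $p_i(v)$ is nonzero and has a complex root within $u$ of $y_i$. Then $Y$ meets at most $(Cr^2)^qu^{-\nu}$ of the cubes $a+[0,u)^q$ with $a\in u\mathbb Z^q$. Here $C$ is absolute.*

*Proof.* For each corner $a$ whose cube meets $Y$, choose a vector $v^a$ and roots $\zeta_i^a$ of $p_i(v^a)$ as in the statement. Then $|\zeta^a_i-a_i|\le2u$ and $|\operatorname{Im}\zeta_i^a|\le u$. At the cost of a factor $r^q$, restrict to a set $\mathcal A$ of corners on which each degree $r_i=\deg p_i(v^a)\in[r]$ is constant.

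Let $D$ be the largest odd integer not exceeding $1/(2u)$, so that $D\ge1/(4u)$. The function
$$k(z)=\frac{\sin(D\arcsin(z/2))}{Dz/2}$$
is a polynomial of degree $D-1$, because its numerator is a Chebyshev polynomial up to sign. For $|z|\le\frac98$, the derivative of $\arcsin(z/2)$ has modulus at most one. If also $|\operatorname{Im}z|\le u$, the argument of the sine has imaginary part at most $\frac12$ in modulus. Hence
$$|k(z)|\le\min(4,\,16u/|z|)\ \text{ in this region},\qquad |k(z)|\ge\tfrac12\ \text{ for }|z|\le2u.$$

Consider the matrix $\Gamma_{a,a'}=\prod_ik(\zeta_i^a-a_i')$ indexed by $\mathcal A\times\mathcal A$. Its diagonal entries have modulus at least $2^{-q}$. Summing one coordinate at a time shows that each row has squared norm at most $C^q$. Since $\sum_a|\Gamma_{a,a}|\le\sqrt{\operatorname{rank}\Gamma}\,\|\Gamma\|_{HS}$, we get
$$|\mathcal A|\le C^q\operatorname{rank}\Gamma .$$

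It remains to bound the rank. Let $l_i(v)$ be the coefficient of degree $r_i$ in $p_i(v)$. This is a linear form that is nonzero at every $v^a$. Multiply repeatedly by $l_i(v^a)\zeta^a_i$, each time using the root equation to remove the power $r_i$. For $0\le e\le D$ this gives
$$l_i(v^a)^D(\zeta_i^a)^e=\sum_{j<r_i}Q_{i,e,j}(v^a)(\zeta_i^a)^j,$$
where the polynomials $Q_{i,e,j}$ have degree at most $D$ and do not depend on $a$.

Multiply row $a$ of $\Gamma$ by $\prod_il_i(v^a)^D$. Every column is now a linear combination of the functions $a\mapsto Q(v^a)\prod_i(\zeta^a_i)^{j_i}$, with $\deg Q\le qD$ and $0\le j_i<r$. Therefore
$$\operatorname{rank}\Gamma\le r^q\binom{qD+\nu}{\nu}\le r^q\Big(\frac{2eqD}{\nu}\Big)^\nu\le(er)^qu^{-\nu}.\qquad\blacksquare$$

### 7.3 Uniformity over Supports

Let $B$ be a union of $n$ blocks, and let $q=\lceil(1-\varepsilon/4)|B|\rceil$. For $v\in L^2(B)$ and a cell $I\subset B$, let $p_I(v)$ be the $L^2(I)$ projection of $v$ onto the polynomials of degree at most $r$. A sample $y_k\in I$ is a *near-zero* of $v$ if $p_I(v)$ is nonzero and has a root within $r\delta$ of $y_k$.

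Call $B$ *regular* if both of the following hold.

**(R1)** Every union of at least $(1-5\omega)|B|$ cells of $B$ contains at least $q$ samples.

**(R2)** For every $h\in h_0+\Sigma_{(1-\varepsilon)m}$ there is $v\in L^2(B)$ with fewer than $q$ near-zeros and
$$\|v-h\|_B^2\le\frac4\theta\|h\|_{B^c}^2.\tag{9}$$

**Lemma 2.** *A fixed union of $n$ blocks fails to be regular with probability at most $2e^{-c_1Wn}$.*

*Proof.* **Condition (R1).** For bounded jitter, $B$ contains at least $|B|-2(\kappa+1)n$ samples, and each cell contains at most $2(\kappa+1)$. Since $|B|\ge wn$, condition (R1) holds surely for large $w_0$.

In general, the number of samples in a fixed union $B'$ as in (R1) is a sum of independent indicators with mean $|B'|\ge(1-\varepsilon/8)|B|$. By Chernoff's bound, it is less than $q$ with probability at most $e^{-\varepsilon^2|B|/128}$. By the choice of $\omega$, there are at most $e^{c_1|B|}$ sets $B'$. So (R1) fails with probability at most $e^{-c_1wn}$.

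**One subspace.** Fix $V\subset L^2(B)$ with $\nu=\dim V\le(1-\varepsilon/2)|B|$, and suppose that some $v\in V$ has $q$ near-zeros. There are at most $4^{|B|}$ choices for the multiset of their cells. For each choice, Lemma 1 with $u=r\delta$ confines their positions to at most $(Cr^2)^q(r\delta)^{-\nu}$ cubes.

By independence and (8), the probability that some $q$ distinct samples form a point of a given cube is at most $(\kappa r\delta)^q$. Also $q-\nu\ge\varepsilon|B|/4$. So our supposition implies an event $G(V)$ with
$$\mathbb P(G(V))\le(Cr^2)^{|B|}(r\delta)^{\varepsilon|B|/4}.\tag{10}$$

**A small family of subspaces.** Put $u_j=1_B\phi_j$ and $\pi_j=\min(1,L\theta^{-2}\|u_j\|^2)>0$. Let the variables $\xi_j$ be independent of each other and of the samples, with $\xi_j=1/\pi_j$ with probability $\pi_j$ and $\xi_j=0$ otherwise. Let $\Pi$ be the orthogonal projection onto $\mathcal T_N$. For $S\subset[N]$ and $g\in L^2(\mathbb T_m)$ define
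$$Z_Sg=\Big(g-\Pi g,\ \big(1_{j\notin S}\sqrt{\xi_j}\,\langle g,\phi_j\rangle\big)_{j\in[N]}\Big).$$
Let $Z$ be the restriction of $Z_S$ to $L^2(B)$. Then
$$Z^*Z=\mathrm{Id}-K+\Xi,\qquad K=\sum_{j\in S}u_ju_j^*,\qquad\Xi=\sum_{j\notin S}(\xi_j-1)u_ju_j^* .$$
Let $V_0$ be the span of the eigenvectors of $Z^*Z$ with eigenvalue below $\theta$. Let $v_*$ minimize $\|Zv-Z_Sh_0\|$ over $v\in V_0^\perp$. Set
$$V(\xi,S)=V_0+\mathbb Cv_*.$$
This space depends on $S$ only through $S\cap\operatorname{supp}\xi$.

Now fix $S$ with $\operatorname{rate}(S)\le(1-\varepsilon)m$, and fix $h\in h_0+\operatorname{span}\{\phi_j:j\in S\}$. By (7),
$$\mathbb E|\operatorname{supp}\xi|\le L^2\theta^{-2}|B|,\qquad \mathbb E\|\Xi\|_{HS}^2\le\sum_{\pi_j<1}\frac{\|u_j\|^4}{\pi_j}\le\theta^2|B|.$$
Moreover, $\mathbb E\|Z_S(1_{B^c}h)\|^2\le\|h\|^2_{B^c}$. With $\xi$-probability at least $\frac14$, all three quantities are at most four times these bounds. Call such a $\xi$ *suitable* for $(S,h)$.

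Suppose that $\xi$ is suitable, and let $\nu_0=\dim V_0$. Take the trace of $K-\Xi$ over $V_0$, and use $\operatorname{tr}K\le(1-\varepsilon)|B|$. This gives
$$(1-\theta)\nu_0\le(1-\varepsilon)|B|+2\theta\sqrt{\nu_0|B|}\le(1-\varepsilon+\theta)|B|+\theta\nu_0 .$$
Hence $\nu_0\le(1-5\varepsilon/8)|B|$, and so $\dim V(\xi,S)\le(1-\varepsilon/2)|B|$ for large $w_0$.

Write $1_Bh=v_0+v_1$ with $v_0\in V_0$ and $v_1\in V_0^\perp$. Since $Z_Sh=Z_Sh_0$,
$$Z(1_Bh)-Z_Sh_0=-Z_S(1_{B^c}h).$$
The spaces $ZV_0$ and $ZV_0^\perp$ are closed and orthogonal, so the projection of the left side onto $ZV_0^\perp$ is $Z(v_1-v_*)$. Thus $\theta\|v_1-v_*\|^2\le4\|h\|_{B^c}^2$. In other words, $v=v_0+v_*\in V(\xi,S)$ satisfies (9).

**Condition (R2).** If $|\operatorname{supp}\xi|\le4L^2\theta^{-2}|B|$, let $G(\xi)$ be the union of the events $G(V(\xi,S))$ over all $S$ with $\dim V(\xi,S)\le(1-\varepsilon/2)|B|$. Otherwise let $G(\xi)$ be empty. At most $C^{|B|}$ different spaces occur in this union. By (10), for every $\xi$ and large $w_0$,
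$$\mathbb P(G(\xi))\le\tfrac14e^{-\varepsilon w|B|/8}.$$

By Fubini's theorem and Markov's inequality, the following holds outside an event of probability $e^{-\varepsilon w|B|/8}\le e^{-c_1Wn}$: the set of $\xi$ for which the samples lie in $G(\xi)$ has $\xi$-probability less than $\frac14$. For such samples, every pair $(S,h)$ has a suitable $\xi$ for which $G(\xi)$ does not occur. The corresponding $v$ satisfies (9) and has fewer than $q$ near-zeros. ∎

### 7.4 A Local Remez-type Estimate

The next lemma is deterministic. Its bound involves the measure of a level set, rather than the length of the whole circle.

**Lemma 3.** *Let $0\ne h\in\mathcal T_N$, $\sigma>0$ and $E=\{|h|>\sigma\}$. Among the blocks that contain a point where $|h|\ge\sigma e^{Aw}$, a total of at most $\omega|E|$ cells contain an interval of length $\delta$ on which $|h|\le\sigma$.*

*Proof.* Let $P_t$ be convolution on $\mathbb R$ with $\frac{t}{\pi(t^2+y^2)}$, acting on $m$-periodic functions. Then $P_{2t}=P_tP_t$. For $F\ge0$, inspection of the kernel gives
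$$P_tF(y)\le3P_tF(y')\quad\text{if }|y-y'|\le t,\tag{11}$$
$$\sum_iP_tF(z_i)\le\Big(1+\frac1t\Big)\int_{\mathbb T_m}F\quad\text{if the }z_i\text{ lie in distinct cells.}\tag{12}$$

By reflecting roots, write $|h(y)|=|Q(\mathbf e(y/m))|$, where $Q$ has degree less than $N$ and no zeros in the open unit disc. For $|z|=1\le|\zeta|$ and $0<\varrho<1$, we have $\sqrt\varrho\,|z-\zeta|\le|\varrho z-\zeta|$. Apply this to each factor of $Q$ with $\varrho=e^{-2\pi t/m}$. The result is $\log|h|\le P_t\log|h|+\pi Lt$. Therefore $U=\log^+(|h|/\sigma)$ satisfies
$$U\le P_tU+\pi Lt.\tag{13}$$
The function $U-P_tU$ has mean zero and is nonpositive outside $E$. It follows that
$$\int_{\mathbb T_m}|U-P_tU|\le2\pi Lt|E|.\tag{14}$$

Choose one interval $J_i$ in each of the cells being counted, and a point $z_i\in J_i$. Since $U=0$ on $J_i$, (11) and (14) give
$$\sum_iP_\delta U(z_i)\le\frac3\delta\sum_i\int_{J_i}(P_\delta U-U)\le6\pi L|E|.$$
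Next, $P_{2t}U-P_tU=P_t(P_tU-U)$, so (12) and (14) give
$$\sum_i|P_{2t}U(z_i)-P_tU(z_i)|\le2\pi L(t+1)|E|.$$
Let $t_*$ be the power of two in $[2w,4w)$. Summing over the at most $3w$ values $t=\delta,2\delta,\dots,t_*/2$ yields
$$\sum_iP_{t_*}U(z_i)\le20\pi Lw|E|.$$

On the other hand, each $z_i$ is within $t_*$ of a point where $U\ge Aw$. By (11) and (13),
$$3P_{t_*}U(z_i)\ge(A-4\pi L)w=60\pi Lw/\omega.$$
Comparing the last two inequalities proves the lemma. ∎

### 7.5 Proof of Theorem 1 and Corollary 1

**The event.** Put $\alpha=e^{-c_1W/20}$. For $n\ge\alpha M$, there are at most $(e/\alpha)^n$ unions of $n$ blocks. By Lemma 2, all these unions are regular except with probability at most
$$\sum_{n\ge\alpha M}2(e\alpha^{19})^n\le\alpha^{10\lceil\alpha M\rceil}.$$
If $\alpha\le m^{-1/2}$, this is at most $m^{-5}$. Otherwise $\alpha M\ge\sqrt m/(2\log^2m)$ and $\alpha\le\frac12$, which gives the same bound for large $m$. So, with probability at least $1-1/m$, all these unions are regular for every $w\in[w_0,\log^2m]$. We work on this event.

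**The amplitudes cannot drop quickly.** Fix $w$ and a nonzero $h\in h_0+\Sigma_{(1-\varepsilon)m}$. Order the blocks so that the $L^2$ norms of $h$ on them satisfy $a_1\ge\dots\ge a_M$. Define
$$R(n)=\sum_{i>n}a_i^2+\sum_k|h(y_k)|^2+e^{-2r}\|h\|^2 .$$
Let $\alpha M\le n\le M$, and put $n'=\lceil(1-\omega)n\rceil$ and $\sigma^2=r^2R(n)/n$. We claim that
$$a_{n'}^2\le2w\sigma^2e^{2Aw}.\tag{15}$$

Suppose not. Then each of the first $n'$ blocks contains a point where $|h|\ge\sigma e^{Aw}$. Let $B$ be the union of the first $n$ blocks, and take $v$ from (R2). The set $E=\{|h|>\sigma\}$ satisfies $|E|\le|B|+R(n)/\sigma^2\le2|B|$.

On a cell $I$, a Taylor polynomial $T_I$ of degree $r$ approximates $h$ with uniform error $e_I\le\|h^{(r+1)}\|_I/r!$. By Bernstein's inequality,
$$\sum_Ie_I^2\le\frac{(\pi L)^{2r+2}}{(r!)^2}\|h\|^2\le e^{-2r}\|h\|^2.$$
Every polynomial $p$ of degree at most $r$ satisfies $\sup_I|p|\le(r+1)\|p\|_I$, as its Legendre expansion shows. Apply this to $p_I(v)-T_I=p_I(v-T_I)$ and use (9). We obtain
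$$\sum_{I\subset B}\sup_I|h-p_I(v)|^2\le Cr^2R(n).\tag{16}$$

Discard the following cells of $B$.

1. Cells outside the first $n'$ blocks. There are at most $2\omega|B|$.
2. Other cells that contain an interval of length $\delta$ on which $|h|\le\sigma$. By Lemma 3, there are at most $2\omega|B|$.
3. Cells that contain a sample with $|h(y_k)|>\sigma/10$, or on which $\sup_I|h-p_I(v)|>\sigma/10$. By (16) and the definitions of $R(n)$ and $\sigma$, there are at most $Cn\le\omega|B|$.

By (R1), the remaining cells contain at least $q$ samples. Let $y_k\in I$ be one of them, and write $p=p_I(v)$. There is $y'\in I$ with $|y'-y_k|\le\delta$ and $|h(y')|>\sigma$. Thus $|p(y_k)|\le\sigma/5$ and $|p(y')|\ge9\sigma/10$. If no root of $p$ were within $r\delta$ of $y_k$, factoring $p$ would give
$$|p(y')|\le(1+1/r)^r|p(y_k)|\le e\sigma/5<9\sigma/10.$$
So all these samples are near-zeros of $v$. This contradicts (R2), and (15) is proved.

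**Iteration.** By (15),
$$R(n'-1)\le R(n)+na_{n'}^2\le(1+2wr^2e^{2Aw})R(n)\le e^{3Aw}R(n).$$
Also $n'-1<(1-\omega)n$. Starting from $n=M$, we reach an index $n<\alpha M$ in at most $CW$ steps. The union $B$ of the first $n$ blocks, which may be empty, then satisfies
$$|B|\le2\alpha m,\qquad \|h\|_{B^c}^2\le e^{CwW}R(M).$$
Apply the Cauchy–Schwarz inequality on $B$ and on $B^c$, and return to the norms on $\Omega$:
$$\|h\|_1\le\sqrt{2\alpha}\,\|h\|_2+e^{CwW}\big(\|h\|_{\tilde\tau}+e^{-w^4}\|h\|_2\big).$$
The constant $C$ here does not depend on $w_0$, and $wW\le w^3$. For large $w_0$ we conclude that
$$\|h\|_1\le e^{-c_1W/50}\|h\|_2+e^{CwW}\|h\|_{\tilde\tau}.$$

Let $\lambda_*=1+\frac12\log N$. For $1\le\lambda\le\lambda_*$, take the least $w\ge w_0$ with $c_1W/50\ge\lambda$. Then $w\le\log^2m$ and $wW\le C\lambda^\beta$, which proves (2) in this range.

On $\mathcal T_N$ we have $\|h\|_\infty\le\sqrt N\|h\|_2\le N\|h\|_1$. At $\lambda=\lambda_*$, the first term on the right of (2) is therefore at most $\frac12\|h\|_1$. Hence $\|h\|_1\le2e^{C\lambda_*^\beta}\|h\|_{\tilde\tau}$. This proves (2) for $\lambda>\lambda_*$, and it also proves (3). ∎

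*Proof of Corollary 1.* Let $h=f^\sharp-f_0$. In case (a), $h\in\Sigma_{2s}$. In case (b), $h\in-f_0+\Sigma_s$. So Theorem 1 applies with $\varepsilon/3$ in place of $\varepsilon$, and with $h_0=0$ or $h_0=-f_0$ respectively.

Consistency gives $\|h\|_{\tilde\tau}\le2\eta$. Thus (3) yields (6), as well as exact recovery when $\eta=0$. Minimality gives $\|f_0+h\|_2\le\|f_0\|_2$. Hence $\|h\|_2^2\le2|\langle h,f_0\rangle|$, which implies (5) and $\|h\|_2\le2\|f_0\|_2$.

For (4), use (2) with $\lambda^\beta=\frac1{2C}\log(\|f_0\|_2/\eta)$. If this $\lambda$ is less than one, use $\|h\|_1\le2\|f_0\|_2$ instead. ∎

### 7.6 Proof of Theorem 2

Extend the rescaled samples periodically to $\mathbb R$, and index them so that $|y_k-k|\le\rho$. If $h$ is the $m$-periodization of $H$, the sum of $|h(y_k)|$ over one period is at most $\sum_{k\in\mathbb Z}|H(y_k)|$.

**Part (a).** Let $w=\lfloor\frac16\sqrt{\log m}\rfloor$. A given run of $16w+1$ consecutive samples has $|y_k-k|\le e^{-w}$ throughout with probability at least $e^{-17w^2}\ge m^{-1/2}$. Disjoint runs are independent, so such a run exists with probability tending to one. Translate its centre to $0$, and let
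$$H(y)=\sin(\pi y)\left(\frac{\sin\frac{\pi y}{8w}}{\frac{\pi y}{8w}}\right)^w .$$
The spectrum of $H$ lies within $\frac1{16}$ of $\pm\frac12$. So its periodization $h$ belongs to $\mathcal T_N$ and has at most $m/4+2$ frequencies.

Bounding the first factor inside the run and the second factor outside it gives $\sum_k|H(y_k)|\le Cwe^{-w}$. For large $m$, the Cauchy–Schwarz inequality gives $\|h\|\ge|h(\frac12)|\ge\frac12$. This proves (a).

**Part (b).** We link many such runs together, so that each cancels the sample values left by an earlier one. Choose $0<a<1$ with $1+\frac a{1+a}>\beta'$, and let $\mu(y)=e^{|y|^a}$. In this part, constants depend on $a$.

*Building blocks.* Take a Meyer scaling function $\Phi$ whose Fourier transform belongs to a Gevrey class of order strictly between $1$ and $1/a$. Thus $\hat\Phi\ge0$ is even, is supported in $[-\frac23,\frac23]$, and satisfies $\sum_n\hat\Phi(\cdot+n)^2=1$. The integer translates of $\Phi$ are orthonormal. Both $\Phi$ and $\Phi'$ decay like $\exp(-c|y|^{a'})$ for some $a'>a$. Poisson summation gives
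$$\sum_k|\Phi(y-k)|^2\le1+2\int\hat\Phi(t)\hat\Phi(t-1)\,dt\le\tfrac43 .$$

Put $\chi(y)=\frac18\sin(\pi y)\,\mathbf e(2y)\,\Phi(y/128)$. Its spectrum lies in $(1,3)$, its translates by $128\mathbb Z$ are orthonormal, and $\sum_k|\chi(y-128k)|^2\le\frac1{48}$. After periodization, these translates and the integer translates of $\Phi$ form an orthonormal system in $\mathcal T_N$.

Consider the map $(c_i)\mapsto\big(\sum_ic_i\Phi(y_k-i)\big)_k$ on the weighted space $\ell^1(\mathbb Z,\mu)$. Without jitter it is a convolution with symbol $\sum_n\hat\Phi(\cdot+n)\ge1$. The reciprocal of this symbol lies in the same Gevrey class, so the convolution has a bounded inverse. Jitter changes the map by at most $C\rho$ in operator norm. Fix $\rho\le\frac12$ so small that the inverse remains uniformly bounded.

*Quiet sites.* Let
$$R=128\lceil\log^{2/a}m\rceil,\qquad w=\big\lfloor(\tfrac1{12}\log m)^{1/(1+a)}\big\rfloor .$$
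A *site* is a run of $R$ integers $z+[-R/2,R/2)$ with $z\in R\mathbb Z$. Its *input* is $\chi(\cdot-z)$, and its $R$ *outputs* are $\Phi(\cdot-z-i)$ for $-R/2\le i<R/2$. Call the site *quiet* if $|y_k-k|\le e^{-w^a}$ whenever $|k-z|\le w$. This has probability at least $e^{-3w^{1+a}}\ge m^{-1/4}$.

At a quiet site, $\sum_k\mu(k-z)|\chi(y_k-z)|\le Ce^{-w^a}$. By the invertibility above, these sample values are cancelled exactly by $\sum_ic_i\Phi(\cdot-z-i)$ for some coefficients with
$$\sum_i\mu(i)|c_i|\le\varrho:=Ce^{-w^a}.$$
Keep only the outputs of the site. The function
$$F=\chi(\cdot-z)+\sum_{-R/2\le i<R/2}c_i\Phi(\cdot-z-i)$$
then satisfies
$$\sum_k|F(y_k)|\le Ce^{-(R/2)^a}\le Ce^{-\log^2m}.\tag{17}$$

*The basis.* Take an $R$-ary tree of depth $J=\lfloor\log m/(3\log R)\rfloor$, with the children of each node indexed by $-R/2\le i<R/2$. Choose $p$ with $m^{1/3}\le2^p<2m^{1/3}$. Reserve $2^p$ sites for each node, all of them disjoint modulo $m$. This uses at most $4Rm^{2/3}\le m$ integers.

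For the $i$-th child $o'$ of a node $o$, form a group of $2^{p+1}$ functions $g_{0,x},g_{1,x}$ indexed by $x\in\mathbb F_2^p$. The $g_{0,x}$ are the $i$-th outputs of the sites of $o$, and the $g_{1,x}$ are the inputs of the sites of $o'$. Replace each group by its orthonormal Walsh transform over $\mathbb F_2^{p+1}$. Add the inputs of the root, and complete the system arbitrarily to an orthonormal basis $(\phi_j)$ of $\mathcal T_N$. This basis does not depend on the samples.

*The signal.* With probability tending to one, every node has a quiet site. Choose one for each node. In a given group, let $x_0$ and $x_1$ label the sites chosen for the parent and the child. The Walsh functions whose characters equal one at $(1,x_0+x_1)$ span the same space as the orthonormal functions
$$2^{-1/2}\big(g_{0,x}+g_{1,x+x_0+x_1}\big),\qquad x\in\mathbb F_2^p.$$
Let $S$ consist of these Walsh functions from all groups, together with the chosen input of the root. Since $\frac12|g+g'|^2\le\frac9{16}|g|^2+\frac92|g'|^2$,
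$$\sum_{j\in S}|\phi_j|^2\le\frac9{16}\cdot\frac43+\frac92\cdot\frac1{48}<\frac78 .$$

Set $A_o=1$ at the root. For the $i$-th child $o'$ of $o$, set $A_{o'}=A_oc_i$, where the coefficients $c_i$ come from the chosen site of $o$. For an internal node $o$, let $F_o$ be the function in (17) at its chosen site. For a leaf, let $F_o$ be the chosen input alone. Let $h$ be the periodization of $\sum_oA_oF_o$.

Each chosen output appears in $h$ with the same coefficient as the chosen input of the corresponding child. Hence $h\in\operatorname{span}\{\phi_j:j\in S\}\subset\Sigma_{7m/8}$. The input of the root has coefficient one, so $\|h\|\ge1$. Finally, the numbers $|A_o|$ at depth $j$ sum to at most $\varrho^j$. Therefore
$$\sum_{k=1}^m|h(y_k)|\le Ce^{-\log^2m}+C\varrho^J\le\exp\left(-c\,\frac{(\log m)^{1+\frac a{1+a}}}{\log\log m}\right).$$
For large $m$ this is less than $\exp(-\log^{\beta'}m)$. ∎
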